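# Graph cuts reach a global optimum for every metric (up to a logarithmic perturbation)

Claude

*Autonomous unpublished manuscript*

## Abstract

Lang, Sontag and Vijayaraghavan showed that, in a Potts model, every local minimum of $\alpha$-expansion exactly solves an instance whose edge weights are at most doubled. We remove the restriction to Potts models. For any metric on $k$ labels, we give $\mathrm{poly}(k)$ moves, each computed by one minimum cut, whose local minima are *all* global minima of perturbed instances. The perturbation preserves the node costs and replaces each pairwise potential by a metric within a factor $O(\log k)$ of it. The local LP relaxation of the perturbed instance is tight. The order $\log k$ is optimal, whereas expansion moves alone can require a factor $\Omega(k)$. For truncated linear metrics and ultrametrics, the factor is an absolute constant. For Potts models, the moves are the usual expansions and we recover the earlier theorem. As a consequence, the local LP solves $O(\log k)$-stable instances of metric labeling exactly.

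## 1. Introduction

MAP inference in a pairwise Markov random field is NP-hard, and in computer vision it is often approached by local search with minimum cuts. The standard example is $\alpha$-expansion (Boykov et al., 2001), in which each move lets any set of nodes adopt one label $\alpha$.

Lang et al. (2021) proved that, for Potts potentials, every local minimum of this algorithm is an exact MAP solution after the edge weights are multiplied by suitable factors in $[1,2]$. This says more than an approximation ratio. Any property shared by the optima of all such perturbations, such as agreement with the true solution on a region, holds for the output.

Potts potentials charge equally for all disagreements. Models for stereo, denoising and registration usually charge according to a distance between labels. In such models, a good move may need to send neighboring nodes to labels that are close but different. Expansions cannot do this, and their local minima can require a perturbation of size $\Omega(k)$. Other graph cut methods approximate the objective within $O(\log k)$, but those guarantees do not make the output optimal for a perturbation of that size. *Can graph cuts find an exact optimum of a small perturbation for every metric?*

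We show that they can. We first compute a *library* of proposal labelings, each confined to a cluster of nearby labels. We then let these proposals play the role of the constant labelings in $\alpha$-expansion. Algorithm 1 gives the outline, and Section 2 defines the library and the cut objective $g_{x,z}$.

> **Algorithm 1: cluster expansion with library $\mathcal Z$**
>
> 1. Start from any labeling $x$.
> 2. For each $z\in\mathcal Z$, minimize $g_{x,z}(S)$ over $S\subseteq V$ by a minimum cut. If the minimum is negative, replace $x$ by $z$ on $S$.
> 3. Repeat step 2 until nothing changes, and return $x$.

Every possible output is a global optimum of an $O(\log k)$ perturbation. We also show that the order $\log k$ cannot be lowered, and that perturbing only the edge weights no longer suffices.

## 2. Preliminaries

Let $G=(V,E)$ be a graph with weights $w_{uv}\ge0$ and node costs $\theta_u(i)\ge 0$. Let $d$ be a metric on the labels $[k]$, $k\ge2$, with largest and smallest nonzero values $d_{\max}$ and $d_{\min}$. The pairwise potentials are $\theta_{uv}(i,j)=w_{uv}d(i,j)$. A MAP solution is a labeling $x:V\to[k]$ minimizing
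$$\langle\theta,x\rangle=\sum_u\theta_u(x(u))+\sum_{uv\in E}\theta_{uv}(x(u),x(v)).$$
This problem is called *metric labeling* (Kleinberg & Tardos, 2002). The Potts metric is $\mathbb I[i\ne j]$, and the *truncated linear* metric is $\min\{|i-j|,M\}$ for some $M\ge1$. An *ultrametric* is a metric $T$ with $T(i,j)\le\max\{T(i,l),T(l,j)\}$ for all $i,j,l$.

A point $y$ of the *local polytope* $L(G)$ consists of a distribution $y_u$ on $[k]$ for each node and a coupling $y_{uv}$ of $y_u$ and $y_v$ for each edge. We identify labelings with its integral points. The *local LP*, also called the earthmover relaxation, minimizes
$$\langle\theta,y\rangle=\sum_{u,i}\theta_u(i)y_u(i)+\sum_{uv,i,j}\theta_{uv}(i,j)y_{uv}(i,j)$$
over $L(G)$.

### 2.1 Perturbations

For $0\le\varepsilon<1\le\gamma$, let $\mathcal I_{\varepsilon,\gamma}(\theta)$ be the set of $\theta'$ such that, for all nodes, edges and labels,
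$$\theta'_u=\theta_u,\qquad(1-\varepsilon)\,\theta_{uv}(i,j)\le\theta'_{uv}(i,j)\le\gamma\,\theta_{uv}(i,j).$$
A labeling is *$(\varepsilon,\gamma)$-certified* if it is a MAP solution for some such $\theta'$. It is *$(\varepsilon,\gamma)$-LP-certified* if it minimizes $\langle\theta',\cdot\rangle$ over all of $L(G)$ for some such $\theta'$. The second property implies the first, and it says that the local LP is tight on $\theta'$.

### 2.2 Cluster expansion

**Moves.** Given labelings $x,z$ and a set $S\subseteq V$, let $x^S$ equal $z$ on $S$ and $x$ elsewhere. Let $\partial S$ be the set of edges with exactly one endpoint in $S$, and put
$$g_{x,z}(S)=\langle\theta,x^S\rangle-\langle\theta,x\rangle+\sum_{uv\in\partial S}w_{uv}\,d(z(u),z(v)).$$
Let $\xi,\zeta\in\{0,1\}$ indicate whether $u,v\in S$. The contribution of edge $uv$ can be written as
$$g_{uv}(\xi,\zeta)=c_1\xi+c_2\zeta+J|\xi-\zeta|,\tag{1}$$
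where
$$2J=w_{uv}\big[d(x(u),z(v))+d(z(v),z(u))+d(z(u),x(v))-d(x(u),x(v))\big]\ge0.$$
Hence one minimum cut minimizes $g_{x,z}$. A set with negative value strictly decreases the true objective. If $z$ is constant, this is exactly an expansion move.

We call $x$ *$z$-minimal* if $g_{x,z}(S)\ge0$ for every $S$. It is a *local minimum* for a library $\mathcal Z$ if it is $z$-minimal for every $z\in\mathcal Z$. Every MAP solution is a local minimum.

**The tree library.** We use the following theorem of Fakcharoenphol et al. (2004), in its finite-support form (Charikar et al., 1998). For any metric on $k$ points, one can compute in polynomial time a distribution over $\mathrm{poly}(k)$ ultrametrics $T$ such that
$$T(i,j)\ge d(i,j),\qquad \mathbb E\,T(i,j)\le D\,d(i,j)\qquad\text{for all }i,j,\tag{2}$$
with $D=O(\log k)$. Rounding up at most doubles $D$, so we assume that all nonzero values of $T$ are powers of two. If $d$ is an ultrametric, a single $T$ gives $D\le2$. For the Potts metric, take $T=d$.

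A *cluster* of $T$ is a ball of $T$ other than $[k]$. There are fewer than $2k$ clusters. A cluster of $T$-diameter $\Delta>0$ splits into *children*, its balls of radius $\Delta/2$. Each child has $T$-diameter at most $\Delta/2$, and labels in different children are at $T$-distance $\Delta$.

For each $T$ in the support, we compute a proposal $z^C:V\to C$ for each cluster $C$, from the bottom up. For a singleton, $z^C$ is constant. Otherwise, $z^C$ is the output of Algorithm 1, started from any labeling into $C$, with the children's proposals as its library. The *tree library* consists of all these proposals, over all $T$. For the Potts metric, it consists of just the $k$ constant labelings.

**The interval library.** For a truncated linear metric, we may instead use all intervals $C$ with $\max C-\min C<M$. Here $z^C$ is an optimal labeling among those into $C$. The metric is linear on $C$, so one minimum cut finds $z^C$ (Ishikawa, 2003). For this library, set $D=1$.

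**Running time.** Suppose the data are integers, and let $W=d_{\max}\sum_{uv}w_{uv}$. Start each run by giving every node its cheapest permitted label. The objective can then decrease at most $W$ times, so the whole method uses $\mathrm{poly}(k)(W+1)$ minimum cuts. This is polynomial for polynomially bounded weights and distances, as in the usual bound for $\alpha$-expansion. The structural results below hold for arbitrary real data and any initialization.

## 3. Related work

### 3.1 Stability and certified algorithms

Bilu and Linial (2012) introduced perturbation stability. Makarychev and Makarychev (2020) introduced *certified algorithms*, which return an optimum of a perturbed input. For Potts models, Lang et al. (2018) proved that $\alpha$-expansion and the local LP solve stable instances. The closest result to ours is that of Lang et al. (2021): in our terminology, Potts expansion minima are $(0,2)$-LP-certified.

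### 3.2 Primal-dual analyses

For general metrics, Komodakis and Tziritas (2007) show that $\alpha$-expansion satisfies relaxed complementary slackness with factor $2d_{\max}/d_{\min}$. Such conditions can be read as a perturbation guarantee, and this is the best earlier bound of that kind we know for general metrics. It is unbounded even for fixed $k$.

### 3.3 Hierarchical and range moves

Kumar and Koller (2009) obtain an $O(\log k)$ approximation by solving tree instances from the bottom up and fusing the results; see also Delong et al. (2012) and Kumar and Dokania (2016). Our tree proposals follow their construction. Our moves are submodular upper bounds on fusion moves (Lempitsky et al., 2010). For truncated linear metrics, random intervals give constant-factor approximations (Gupta & Tardos, 2000; Chekuri et al., 2004).

These analyses may lose a factor on an edge even when the competing solution labels it exactly as the output does. A perturbation guarantee must lose nothing on such an edge. It must also control every edge at once. A single ultrametric cannot provide this, since any ultrametric dominating $|i-j|$ stretches some adjacent pair by at least $k-1$.

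We therefore keep the proposals of all clusters in all trees, and account for each label change using a cluster much smaller than the change itself. Choosing a random partition scale in proportion to a distance is an idea from 0-extension and Lipschitz extension (Călinescu et al., 2005; Lee & Naor, 2005).

## 4. Every cluster expansion minimum is a global optimum

We first state the guarantee, and then describe a perturbation that achieves it. The proofs are in the appendices.

**Theorem 1.** *Let $0<\varepsilon\le1/2$. For any metric, every local minimum for the tree library is $(\varepsilon,\gamma)$-LP-certified, where*
$$\gamma=16\,e^{3/\varepsilon}D.\tag{3}$$
*The same holds for truncated linear metrics with the interval library. Thus, for fixed $\varepsilon$, we have $\gamma=O(\log k)$ for every metric, and $\gamma=O(1)$ for ultrametrics and truncated linear metrics.*

The algorithm does not depend on $\varepsilon$, so each output has this property for all $\varepsilon$ at once.

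The perturbation stretches the metric on each edge, but leaves a shortcut between the two labels used by $x$. For labels $a,b$, define
$$d_{ab}(i,j)=\min\left\{\begin{array}{l}\gamma\,d(i,j),\\(1-\varepsilon)d(a,b)+\gamma\,[d(i,a)+d(b,j)],\\(1-\varepsilon)d(a,b)+\gamma\,[d(i,b)+d(a,j)]\end{array}\right\}.\tag{4}$$
This is the shortest-path metric obtained from $\gamma d$ by adding a link of length $(1-\varepsilon)d(a,b)$ between $a$ and $b$. The triangle inequality gives
$$(1-\varepsilon)d\le d_{ab}\le\gamma d,\qquad d_{ab}(a,b)=(1-\varepsilon)d(a,b).\tag{5}$$
Let $\theta^x$ have the original node costs and the pairwise potentials $\theta^x_{uv}=w_{uv}\,d_{x(u)x(v)}$.

**Theorem 2.** *The labeling $x$ minimizes $\langle\theta^x,\cdot\rangle$ over $L(G)$ in each of the following cases.*

1. *$x$, $\varepsilon$ and $\gamma$ are as in Theorem 1.*
2. *$x$ is an expansion minimum, $\varepsilon=0$, and edge $uv$ uses $\gamma=\big(2d_{\max}-d(x(u),x(v))\big)/d_{\min}$.*

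Part 1 and (5) imply Theorem 1. Part 2 is essentially the known primal-dual bound, and we include it for comparison. It applies to our local minima too, because both libraries contain every constant labeling. For the Potts metric, it doubles the uncut edges and leaves the cut edges unchanged, which is exactly the theorem of Lang et al. (2021).

We can also arrange that no potential decreases.

**Corollary 3.** *Run cluster expansion with the weights $2w$. Every output $x$ minimizes the local LP of an instance $\theta'$ with the original node costs and metric potentials satisfying*
$$\theta_{uv}\le\theta'_{uv}\le32e^6D\,\theta_{uv},\qquad\langle\theta',x\rangle=\langle\theta,x\rangle.$$

This follows from Theorem 2 and (5) with $\varepsilon=1/2$. The next consequence extends LP recovery on stable instances from Potts models to all metrics.

**Corollary 4.** *Let $\gamma=16e^6D=O(\log k)$. Suppose $x^*$ is the unique MAP solution of every $\theta'$ with the original node costs and $\theta_{uv}/\gamma\le\theta'_{uv}\le3\theta_{uv}$ entrywise. Then $x^*$ is the unique solution of the local LP for $\theta$ itself. In particular, it can be found in polynomial time for arbitrary rational data.*

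## 5. How small can the perturbation be?

Theorem 1 differs from the Potts theorem in four ways. It uses more moves, loses a factor $\log k$, lets potentials decrease slightly, and changes their shape. Each difference is needed.

**Theorem 5.**

1. *For each integer $M\ge2$, some truncated linear instance with $k=2M+2$ has an expansion minimum that is $(\varepsilon,\gamma)$-certified only if $\gamma/(1-\varepsilon)\ge M$.*
2. *For infinitely many $k$, some instance has no $(\varepsilon,\gamma)$-LP-certified labeling unless $\gamma/(1-\varepsilon)=\Omega(\log k)$. Under the Unique Games Conjecture, finding even an $(\varepsilon,\gamma)$-certified labeling is NP-hard when $\gamma/(1-\varepsilon)=o(\log k)$.*
3. *For each $k\ge3$, some instance has a MAP solution that is not $(\varepsilon,\gamma)$-LP-certified for any $\varepsilon\le1/(8+2\ln k)$ and $\gamma\le k-2$.*
4. *There is a metric on nine labels such that, for every fixed $\gamma\ge1$, it is NP-hard to find a labeling that is optimal for some edge weights $w'$ with $w\le w'\le\gamma w$.*

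A MAP solution is a local minimum for every descent method. Taking $k=\lfloor e^{1/(2\varepsilon)-4}\rfloor$ in part 3 therefore shows that a bound $f(\varepsilon)\log k$ in Theorem 1 needs $f(\varepsilon)=e^{\Omega(1/\varepsilon)}$, whatever moves are used. Parts 2 and 3 concern the two factors of (3) separately; we do not claim a lower bound of their product.

*Proof.* **Part 1.** Take one edge $uv$ of weight one. Node $u$ pays zero for labels $1$ and $M+1$. Node $v$ pays zero for labels $M+2$ and $2M+2$. All other node costs are $M$.

The labeling $x=(1,2M+2)$ costs $M$. The only cheaper labeling is $(M+1,M+2)$, which costs one and is not an expansion of $x$. So $x$ is an expansion minimum, and certifying it requires $(1-\varepsilon)M\le\gamma$.

**Part 2.** If $x$ is LP-certified by $\theta'$, then for all $y\in L(G)$,
$$(1-\varepsilon)\langle\theta,x\rangle\le\langle\theta',x\rangle\le\langle\theta',y\rangle\le\gamma\langle\theta,y\rangle.$$
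Karloff et al. (2009) prove that the local LP for metric labeling has integrality ratio $\Omega(\log k)$, which gives the first claim.

For a certified labeling, the same inequalities hold for all integral $y$, so it is a $\gamma/(1-\varepsilon)$ approximation. Manokaran et al. (2008) show that, under the Unique Games Conjecture, it is NP-hard to approximate metric labeling within any factor below this integrality ratio.

**Part 3.** Let $N=k-2$. The labels are $1,\dots,N,\mathsf A,\mathsf B$, with
$$d(t,t')=|t-t'|,\qquad d(t,\mathsf A)=d(t,\mathsf B)=t,\qquad d(\mathsf A,\mathsf B)=1.$$
This is the metric of a path ending in a triangle. Let $G$ be the cycle $u_0,\dots,u_N,v_N,\dots,v_0$.

Give each node a *home* label and an *away* label, and make all other labels prohibitively expensive. The home labels are $\mathsf B$ at $u_0$, $\mathsf A$ at $v_0$, and $t$ at $u_t$ and $v_t$ for $t\ge1$. The away label is $\mathsf A$ at every $u_t$ and $\mathsf B$ at every $v_t$. The table gives the weights and the resulting label distances.

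| Edge | Weight | Both home | Both away | The two mixed states |
|---|---|---|---|---|
| $u_0v_0$ | $1$ | $1$ | $1$ | $0,\ 0$ |
| $u_0u_1,\ v_0v_1$ | $2$ | $1$ | $0$ | $1,\ 1$ |
| $u_tu_{t+1},\ v_tv_{t+1}$ for $1\le t<N$ | $1/t$ | $1$ | $0$ | $t,\ t+1$ |
| $u_Nv_N$ | $2/(2N-1)$ | $0$ | $1$ | $N,\ N$ |

In terms of the away indicators $\xi,\zeta$ of its endpoints, each edge cost is an affine function plus $J|\xi-\zeta|$. Here $J=-1$ on $u_0v_0$ and $J=1$ elsewhere. Choose the node costs to cancel the linear terms, adding constants to make them nonnegative. The objective is then a constant $K$ plus the sum of $J$ over the mixed edges. A cycle has an even number of mixed edges, so the all-home labeling $x$ is a MAP solution, of cost $K$.

Let $y\in L(G)$ put mass $1/2$ on each mixed state of $u_0v_0$, and mass $1/2$ on each unmixed state of every other edge. Its cost is $K-1$. The positive coordinates of $x-y$ have total $\theta$-cost $3+\sum_{t=1}^{N-1}1/t\le4+\ln k$. The positive coordinates of $y-x$ have total $\theta$-cost $1/(2N-1)$. Thus every $\theta'\in\mathcal I_{\varepsilon,\gamma}(\theta)$ satisfies
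$$\langle\theta',x-y\rangle\ge1-\varepsilon(4+\ln k)-\frac{\gamma-1}{2N-1}\ge\frac12-\frac{N-1}{2N-1}>0.$$

**Part 4.** The labels are pairs $(c,t)$ with color $c\in[3]$ and type $t\in\{0,1,2\}$. Put $(c,0)$ at distance one from $(c,1)$ and $(c,2)$. Put $(c,1)$ at distance one from $(c',2)$ whenever $c\ne c'$. All other distinct labels are at distance two, so this is a metric.

Given an instance of 3-coloring, give its vertices type 0. Replace each edge by a path of three unit-weight edges whose inner nodes have types 1 and 2. Let $m$ be the new number of edges. Each node pays zero for labels of its own type and $2\gamma m+1$ otherwise.

For any weights $w'$ in $[1,\gamma]$, optimal labelings respect the types. A labeling that respects the types costs at least $\sum w'_{uv}$. Equality holds exactly when the original vertices are properly colored and each inner node copies the color of its type-0 neighbor. So if the graph is 3-colorable, every optimum for every such $w'$ gives a proper coloring. ∎

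## 6. Conclusion

For every metric, adding cluster proposals to $\alpha$-expansion makes each local minimum an exact optimum of a perturbed instance with a tight LP. The optimal worst-case size of the perturbation is $\Theta(\log k)$.

The result is asymptotic. Our constants are large, we report no experiments, and the factor two for Potts models is unchanged. It would be useful to find a small constant for truncated linear metrics. We also leave open whether a certified labeling can be found in polynomial time when the weights and distances are exponentially large.

## References

- Bilu, Y. and Linial, N. Are stable instances easy? *Combin. Probab. Comput.*, 2012.
- Boykov, Y., Veksler, O., and Zabih, R. Fast approximate energy minimization via graph cuts. *IEEE TPAMI*, 2001.
- Călinescu, G., Karloff, H., and Rabani, Y. Approximation algorithms for the 0-extension problem. *SIAM J. Comput.*, 2005.
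- Charikar, M., Chekuri, C., Goel, A., Guha, S., and Plotkin, S. Approximating a finite metric by a small number of tree metrics. *FOCS*, 1998.
- Chekuri, C., Khanna, S., Naor, J., and Zosin, L. A linear programming formulation and approximation algorithms for the metric labeling problem. *SIAM J. Discrete Math.*, 2004.
- Delong, A., Gorelick, L., Veksler, O., and Boykov, Y. Minimizing energies with hierarchical costs. *IJCV*, 2012.
- Fakcharoenphol, J., Rao, S., and Talwar, K. A tight bound on approximating arbitrary metrics by tree metrics. *JCSS*, 2004.
- Gupta, A. and Tardos, É. A constant factor approximation algorithm for a class of classification problems. *STOC*, 2000.
- Ishikawa, H. Exact optimization for Markov random fields with convex priors. *IEEE TPAMI*, 2003.
- Karloff, H., Khot, S., Mehta, A., and Rabani, Y. On earthmover distance, metric labeling, and 0-extension. *SIAM J. Comput.*, 2009.
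- Kleinberg, J. and Tardos, É. Approximation algorithms for classification problems with pairwise relationships. *JACM*, 2002.
- Komodakis, N. and Tziritas, G. Approximate labeling via graph cuts based on linear programming. *IEEE TPAMI*, 2007.
- Kumar, M. P. and Dokania, P. K. Rounding-based moves for semi-metric labeling. *JMLR*, 2016.
- Kumar, M. P. and Koller, D. MAP estimation of semi-metric MRFs via hierarchical graph cuts. *UAI*, 2009.
- Lang, H., Sontag, D., and Vijayaraghavan, A. Optimality of approximate inference algorithms on stable instances. *AISTATS*, 2018.
- Lang, H., Sontag, D., and Vijayaraghavan, A. Graph cuts always find a global optimum for Potts models (with a catch). *ICML*, 2021. arXiv:2011.03639.
- Lee, J. R. and Naor, A. Extending Lipschitz functions via random metric partitions. *Invent. Math.*, 2005.
- Lempitsky, V., Rother, C., Roth, S., and Blake, A. Fusion moves for Markov random field optimization. *IEEE TPAMI*, 2010.
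- Manokaran, R., Naor, J., Raghavendra, P., and Schwartz, R. SDP gaps and UGC hardness for multiway cut, 0-extension, and metric labeling. *STOC*, 2008.

## Appendix A. Proof of Theorem 2

Define
$$\mathcal K=\{\phi:\langle\phi,y\rangle\ge0\text{ for all }y\in L(G)\}.$$
This set is closed under sums, under expectations of bounded random vectors, and under increasing any entry.

For a labeling $x$, an edge $uv$ and labels $i,j$, we abbreviate
$$a=x(u),\quad b=x(v),\quad h=d(a,b),\quad\delta=d(i,j),$$
$$p=d(a,i),\quad q=d(b,j),\quad\mu=\min\{p,q\},\quad c=d(i,b)+d(a,j).$$
The triangle inequality gives
$$|c-(p+q)|\le2h,\qquad|p-q|\le h+\delta,\qquad c\le2\mu+h+\delta.\tag{6}$$
For the last inequality, use $d(i,b)\le p+h$ and $d(a,j)\le p+\delta$ when $\mu=p$. The other case is symmetric.

It suffices to find a vector in $\mathcal K$ whose node entries are $\theta_u(i)-\theta_u(x(u))$ and whose edge entries are at most $w_{uv}$ times
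$$d_{ab}(i,j)-d_{ab}(a,b)=\min\{\gamma\delta-(1-\varepsilon)h,\ \gamma(p+q),\ \gamma c\}.\tag{7}$$
Indeed, each $y_u$ and $y_{uv}$ has total mass one, so such a vector proves $\langle\theta^x,y\rangle-\langle\theta^x,x\rangle\ge0$ on $L(G)$.

### A.1 Inequalities from one move

The first lemma uses threshold rounding, as in Lang et al. (2021).

**Lemma 1.** *Let $x$ be $z$-minimal, and choose any sets $A_u\subseteq[k]$. Then $\mathcal K$ contains the vector*
$$\phi_u(i)=\mathbb I[i\in A_u]\big(\theta_u(z(u))-\theta_u(x(u))\big),\qquad\phi_{uv}(i,j)=g_{uv}\big(\mathbb I[i\in A_u],\mathbb I[j\in A_v]\big).$$

*Proof.* Fix $y\in L(G)$. Choose $t$ uniformly in $(0,1)$ and let $S=\{u:y_u(A_u)>t\}$. The node terms, and the linear terms of (1), contribute equally to $\mathbb E\,g_{x,z}(S)$ and to $\langle\phi,y\rangle$.

In $\mathbb E\,g_{x,z}(S)$, the coefficient of $J$ is $|y_u(A_u)-y_v(A_v)|$. In $\langle\phi,y\rangle$, it is the $y_{uv}$-probability that exactly one of $i\in A_u$ and $j\in A_v$ holds, which is at least as large. Since $J\ge0$, we get $\langle\phi,y\rangle\ge\mathbb E\,g_{x,z}(S)\ge0$. ∎

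*Proof of Theorem 2, part 2.* Sum Lemma 1 over $\alpha\in[k]$, with $z\equiv\alpha$ and every $A_u=\{\alpha\}$. The node entries are as required. The edge entry is $-w_{uv}h$ if $i=j$, which is at most $w_{uv}$ times (7). If $i\ne j$, it is $w_{uv}(c-2h)$, and
$$c-2h\le2d_{\max}-2h=\gamma d_{\min}-h\le\gamma\delta-h.$$
Also $c-2h\le\min\{p+q,c\}$ by (6), and $\gamma\ge1$. So this entry is at most $w_{uv}$ times (7) as well. ∎

### A.2 Guarantees for the proposals

Given a labeling $z$ and sets $A=(A_u)$, write $[z,A;\,F,F',F'']$ for the following vector. Its node entries are $\mathbb I[i\in A_u]\big(\theta_u(i)-\theta_u(z(u))\big)$. Its edge entries are
$$w_{uv}\cdot\begin{cases}F&i\in A_u,\ j\in A_v,\\F'&i\in A_u,\ j\notin A_v,\\F''&i\notin A_u,\ j\in A_v,\\0&\text{otherwise.}\end{cases}$$
The values $F,F',F''$ may depend on $uv$, $i$ and $j$.

Let $\sigma$ be a nonnegative function on pairs of labels, and let $s\ge0$. A labeling $z:V\to C$ is *$(\sigma,s)$-good on $C$* if $C$ has $d$-diameter at most $s$ and, for all choices of $A_u\subseteq C$,
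$$\big[z,A;\ \sigma(i,j)-d(z(u),z(v)),\ 3s,\ 3s\big]\in\mathcal K.\tag{8}$$
This property is preserved when $s$ increases.

**Lemma 2.** *Suppose $z$ is $(\sigma,s)$-good on $C$ and $x$ is $z$-minimal. For all choices of $A_u\subseteq C$,*
$$\big[x,A;\ \sigma(i,j)-h,\ \ d(z(u),b)-h+4s,\ \ d(a,z(v))-h+4s\big]\in\mathcal K.$$

*Proof.* Write $h'=d(z(u),z(v))$. In the three cases, the edge entries in Lemma 1 are $w_{uv}$ times
$$h'-h,\qquad d(z(u),b)+h'-h,\qquad d(a,z(v))+h'-h.$$
Add that vector to (8) and use $h'\le s$. ∎

**Lemma 3.** *If $C$ is a cluster of $T$ with $T$-diameter $\Delta$, then $z^C$ is $(6T,\Delta)$-good on $C$.*

*Proof.* The diameter condition holds because $d\le T$. We prove (8) by induction. For a singleton, the vector is zero.

Otherwise, put $x=z^C$. For each child $C'$, the proposal $z^{C'}$ is $(6T,\Delta/2)$-good on $C'$, and $x$ is $z^{C'}$-minimal. Both labelings take values in $C$, where all distances are at most $\Delta$. Lemma 2 therefore gives
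$$\big[x,(A_u\cap C')_u;\ 6T(i,j)-h,\ 3\Delta-h,\ 3\Delta-h\big]\in\mathcal K.$$
Sum over the children. The node entries are those of (8). For the edge entries, omitting the factor $w_{uv}$, there are four cases.

- If $i\in A_u$ and $j\in A_v$ lie in the same child, the entry is $6T(i,j)-h$.
- If $i\in A_u$ and $j\in A_v$ lie in different children, it is $6\Delta-2h\le6T(i,j)-h$.
- If exactly one of $i\in A_u$ and $j\in A_v$ holds, it is $3\Delta-h\le3\Delta$.
- If neither holds, it is zero.

This proves (8). ∎

**Lemma 4.** *If $C$ is an interval of the interval library, with diameter $s$, then $z^C$ is $(d,s)$-good on $C$.*

*Proof.* First recall why the local LP with labels restricted to $C$ is tight (Chekuri et al., 2004). Given a feasible $y'$, let $F_u$ be the distribution function of $y'_u$. Choose one uniform $t\in(0,1)$ and set $X(u)=\min\{l:F_u(l)\ge t\}$. Then $X(u)$ has distribution $y'_u$, and
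$$\mathbb E|X(u)-X(v)|=\sum_l|F_u(l)-F_v(l)|\le\sum_{i,j}y'_{uv}(i,j)|i-j|.$$
With $z=z^C$, it follows that $\langle\theta,y'\rangle\ge\mathbb E\langle\theta,X\rangle\ge\langle\theta,z\rangle$.

Now take $y\in L(G)$. At each node $u$, map every label outside $A_u$ to $z(u)$ and fix the labels in $A_u$. The image $y'$ of $y$ is feasible and supported on $C$. The inequality $\langle\theta,y'\rangle\ge\langle\theta,z\rangle$, for all $y$, says that
$$\big[z,A;\ d(i,j)-h',\ d(i,z(v))-h',\ d(z(u),j)-h'\big]\in\mathcal K,$$
where $h'=d(z(u),z(v))$. Wherever the last two values are used, they are at most $s$. ∎

**Lemma 5.** *For either library, there are a random function $\sigma\ge0$ and random partitions $P_s$ of $[k]$, jointly defined for $0\le s<d_{\max}$, with the following properties.*

1. *Each block $C$ of $P_s$ has a proposal in the library that is $(\sigma,s)$-good on $C$, and $\sigma\le6s$ on $C\times C$.*
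2. *For $s>0$, $\ \mathbb P[P_s\text{ separates }i,j]\le D\,d(i,j)/s$.*
3. *$\mathbb E\,\sigma(i,j)\le6D\,d(i,j)$.*

*Proof.* For the tree library, draw $T$, set $\sigma=6T$, and let $P_s$ consist of the balls of radius $s$. These have $T$-diameter at most $s<d_{\max}$, so they are clusters. The claims follow from Lemma 3, Markov's inequality and (2).

For the interval library, set $\sigma=d$. For each length $\ell\in[k]$, cut the integers into intervals of $\ell$ points at a uniformly random offset. Let $P_s$ be the partition of $[k]$ induced by $\ell=\lfloor s\rfloor+1$. Its blocks have diameter at most $s<M$, so Lemma 4 applies. The separation probability is $\min\{1,|i-j|/\ell\}\le\min\{M,|i-j|\}/s$. ∎

### A.3 Combining the scales

We assign a scale to each possible label change. The scale must be small compared with the length of the change, and changes of similar lengths should usually get the same scale.

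Let $\lambda=3/\varepsilon$. Choose $\tau$ uniformly in $[0,1)$, independently of the objects in Lemma 5. Define $r(0)=0$ and, for $t>0$,
$$r(t)=\frac{\varepsilon}{20}\max\big\{e^{\lambda(n+\tau)}:n\in\mathbb Z,\ e^{\lambda(n+\tau)}\le t\big\}.$$

**Lemma 6.** *For $0<t\le t'$,*
$$r(t)\le\frac{\varepsilon t}{20},\qquad t\,\mathbb P[r(t)\ne r(t')]\le\frac\varepsilon3(t'-t),\qquad\mathbb E\,\frac{t}{r(t)}\le\frac{20}3e^\lambda.$$

*Proof.* The first bound is immediate. The two scales differ only if $(\ln t,\ln t']$ meets $\lambda(\mathbb Z+\tau)$. This has probability at most $\ln(t'/t)/\lambda\le(t'-t)/(\lambda t)$. Finally, $t/r(t)=(20/\varepsilon)e^{\lambda U}$ with $U$ uniform in $[0,1)$. Its mean is at most $20e^\lambda/(\varepsilon\lambda)=\frac{20}{3}e^\lambda$. ∎

*Proof of Theorem 2, part 1.* Fix an outcome of the random choices. Give each node-label pair $(u,i)$ the *key* $(s,C)$, where $s=r(d(x(u),i))<d_{\max}$ and $C$ is the block of $P_s$ containing $i$.

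For each key $(s,C)$ that occurs, let $A_u$ be the set of labels $i$ for which $(u,i)$ has that key. Then $A_u\subseteq C$. Apply Lemma 2 to these sets and to the proposal $z$ supplied by Lemma 5, and sum over the keys. Each pair $(u,i)$ has exactly one key, so the sum is a vector in $\mathcal K$ with node entries $\theta_u(i)-\theta_u(x(u))$.

Consider an edge entry, and let $B$ be the event that $(u,i)$ and $(v,j)$ have different keys. If the keys agree, the entry is $w_{uv}(\sigma(i,j)-h)$. If they differ, exactly two keys contribute. For the key of $(u,i)$, the labels $z(u)$ and $i$ lie in a block of diameter at most $r(p)$. Its contribution is therefore $w_{uv}$ times
$$d(z(u),b)-h+4r(p)\le d(i,b)-h+5r(p)\le d(i,b)-h+\tfrac\varepsilon4p.$$
The other key is symmetric. We may thus increase each edge entry to $w_{uv}H$, where
$$H=\begin{cases}\sigma(i,j)-h&\text{outside }B,\\c-2h+\frac\varepsilon4(p+q)&\text{on }B.\end{cases}\tag{9}$$
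The resulting random vector is bounded and lies in $\mathcal K$, so its expectation lies in $\mathcal K$. It remains to bound $\mathbb EH$ by each of the three terms in (7).

**The second and third terms.** Outside $B$, the labels $i,j$ share a block at scale $r(p)=r(q)$. Hence $\sigma(i,j)\le3(r(p)+r(q))\le\frac\varepsilon4(p+q)$. By (6), $H$ is then at most both $p+q$ and
$$\tfrac\varepsilon4(c+2h)-h\le c.$$
On $B$, (6) gives $H\le(1+\frac\varepsilon4)(p+q)$ and
$$H\le c-2h+\tfrac\varepsilon4(c+2h)\le2c.$$
So $H\le2\min\{p+q,c\}$ for every outcome, and $\gamma\ge2$.

**The first term.** We have $p+q=2\mu+|p-q|\le2\mu+h+\delta$. On $B$, the last inequality of (6) and $\varepsilon\le1/2$ give
$$H+h\le2\mu+\delta+\tfrac\varepsilon4(2\mu+h+\delta)\le\tfrac94\mu+\delta+\tfrac\varepsilon4(h+\delta).$$
Therefore, for every outcome,
$$H+h\le\sigma(i,j)+\delta+\tfrac\varepsilon4(h+\delta)+\tfrac94\mu\,\mathbb I[B].\tag{10}$$

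Suppose $\mu>0$. The event $B$ requires that $r(p)\ne r(q)$ or that $P_{r(\mu)}$ separates $i$ and $j$. Conditional on $\tau$, the second event has probability at most $D\delta/r(\mu)$. By Lemma 6 and (6),
$$\mu\,\mathbb P[B]\le\tfrac\varepsilon3(h+\delta)+\tfrac{20}3e^\lambda D\delta.$$
This inequality also holds when $\mu=0$. Taking expectations in (10) gives
$$\begin{aligned}\mathbb EH+h&\le6D\delta+\delta+\varepsilon(h+\delta)+15e^\lambda D\delta\\&\le\varepsilon h+16e^\lambda D\delta,\end{aligned}$$
because $D\ge1$ and $e^\lambda\ge e^6$. Thus $\mathbb EH\le\gamma\delta-(1-\varepsilon)h$, which completes the bound (7). ∎

## Appendix B. Proof of Corollary 4

Write $x=x^*$ and $h_{uv}=d(x(u),x(v))$. Let $\theta^-$ have the original node costs and the pairwise potentials
$$\theta^-_{uv}(i,j)=\frac{w_{uv}}\gamma d(i,j)+2w_{uv}h_{uv}\,\mathbb I[(i,j)=(x(u),x(v))].$$
This is one of the permitted perturbations, so $x$ is its unique MAP solution. There are finitely many labelings. Hence some $\eta>0$ satisfies
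$$\langle\theta^-,z-x\rangle\ge\eta\,|\{u:z(u)\ne x(u)\}|\qquad\text{for every labeling }z.$$

Let $W_u=\sum_{v:uv\in E}w_{uv}h_{uv}$. Define a metric labeling instance $\tilde\theta$ with metric $d$, weights $w/\gamma$, and node costs
$$\tilde\theta_u(i)=\theta_u(i)+(\eta+W_u)\,\mathbb I[i=x(u)].$$
Compare any labeling $z$ with $x$. An edge whose label pair changes saves the extra term $2w_{uv}h_{uv}$ in $\theta^-$. In $\tilde\theta$, it saves $w_{uv}h_{uv}$ for each changed endpoint, which is no more. Hence
$$\langle\tilde\theta,z-x\rangle\ge\langle\theta^-,z-x\rangle-\eta\,|\{u:z(u)\ne x(u)\}|\ge0.$$
So $x$ is a MAP solution of $\tilde\theta$, and therefore a local minimum for the library of $\tilde\theta$.

Apply Theorem 2 to $\tilde\theta$ with $\varepsilon=1/2$. It shows that $\mathcal K$ contains the vector with node entries
$$\theta_u(i)-\theta_u(x(u))-(\eta+W_u)\,\mathbb I[i\ne x(u)]$$
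and edge entries $\frac{w_{uv}}\gamma\big(d_{ab}(i,j)-d_{ab}(a,b)\big)$. These edge entries vanish at $(a,b)$ and are at most $w_{uv}d(i,j)$ elsewhere.

Since $y_u$ is a marginal of $y_{uv}$, we may move each term $-w_{uv}h_{uv}\mathbb I[i\ne x(u)]$ from node $u$ to edge $uv$ without changing any inner product with $y\in L(G)$. Every edge entry other than $(a,b)$ then decreases by at least $w_{uv}h_{uv}$. All edge entries are now at most $w_{uv}(d(i,j)-h_{uv})$, so
$$\langle\theta,y-x\rangle\ge\eta\sum_u\big(1-y_u(x(u))\big)\qquad\text{for all }y\in L(G).$$
The right side is positive unless $y=x$. ∎
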